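# Breaking Ties in the Witness Algorithm: List Order and Random Choice Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The witness algorithm [Littman, 1994] performs a step of exact value iteration for a partially observable Markov decision process (POMDP). Its running time is polynomial in the sizes of the model, the previous value function, and the Q-functions it produces. The analysis relies on one detail: when several subtrees are equally good at a belief state, the algorithm takes the one with the lexicographically largest vector.

Littman motivates this rule by observing that ties can occur at exponentially many points, each of which might contribute an extraneous policy tree. Later exact methods keep the rule [Cassandra *et al.*, 1997, Feng and Zilberstein, 2004]. However, the algorithm only visits points returned by its linear programs, and one good tree can eliminate exponentially many of them. The polynomial bound might therefore hold without the rule, perhaps with a better order of checks or with random ties. We know of no earlier example that rules this out.

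This paper gives such examples. All of them assume exact arithmetic and linear programs solved to optimality.

- **List order.** Suppose ties go to the first subtree in the list. For a POMDP with $n$ observations, two available subtrees, and a Q-function of $n+1$ trees, the algorithm generates *all* $2^n$ policy trees. This happens for every order of checks, and also with the linear program of the later version of the algorithm [Kaelbling *et al.*, 1998].
- **Random ties.** For a POMDP with $n+4$ states and Q-functions of $O(n^2)$ trees, the 1994 algorithm generates more than $2^{n-2}$ trees with probability at least $1-2^{-n}$. The proof uses the fact that this algorithm repeats a check for as long as it yields witnesses.
- **Random ties with any schedule.** For a third POMDP of polynomial size, each Q-function is a single tree, yet every schedule of checks generates $n^{\Omega(\log n)}$ trees in expectation.

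The first two results survive pruning each observation's choices in advance. The third does not. None needs a complexity-theoretic assumption.

### 1.1 Application scenario

A technician watches a panel that shows which of $n$ machines is calling. The call is either a real fault or a false alarm, and the technician can attend to it or ignore it.

Suppose we are building the best policy tree for a belief state in which machine 7 cannot call. The tree still needs an entry for that observation. Since the entry will never be used, it seems harmless to write "ignore." Section 3 shows that filling in impossible observations this way can turn the witness algorithm into exhaustive enumeration.

### 1.2 Notation

We follow [Littman, 1994]. A POMDP has states $\mathcal S$, actions $\mathcal A$, observations $\mathcal O$, transition probabilities $T[s,a,s']$, observation probabilities $O[s',a,o]$, and rewards $R[s,a]$. The discount factor $\gamma$ is any fixed rational strictly between 0 and 1.

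A $t$-step policy tree $p$ consists of an action $a$ and a subtree $\mathbf{choice}(p,o)$ for each observation. Subtrees come from $\mathcal V_{t-1}$, a minimal set of trees representing the $(t-1)$-step value function. With

$$\mathbf{back}(\alpha,a,o)[s]=\sum_{s'}\alpha[s']\,T[s,a,s']\,O[s',a,o],$$

the value of $p$ at a belief state $b$ is

$$b\cdot\mathbf{value}(p)=\sum_s b[s]R[s,a]+\gamma\sum_o b\cdot\mathbf{back}(\mathbf{value}(\mathbf{choice}(p,o)),a,o).\tag{1}$$

Throughout, we fix the first action $a$. We write $Q(b)$ for the maximum of Equation 1 over trees, and $\mathcal Q$ for a minimal set of trees representing $Q$. Our examples all occur at $t=2$ in value iteration started from zero, so the subtrees are single actions.

The vectors $\mathbf{back}(\mathbf{value}(p'),a,o)$, for $p'\in\mathcal V_{t-1}$, are the *projected vectors* of $o$. A tree is optimal at $b$ exactly when it uses a projected vector that is maximal at $b$ for every observation.

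A problem is *reduced* if, for each $o$, each distinct projected vector is the sole maximum at some belief state. Pruning the projected vectors in advance, as in [Cassandra *et al.*, 1997], removes no distinct vector from a reduced problem.

Finally, $[n]=\{1,\dots,n\}$, and $x(F)$ abbreviates $\sum_{i\in F}x_i$.

## 2 Ties in the witness algorithm

This section specifies the algorithms to which our bounds apply.

### 2.1 Three rules

The routine `besttree` builds an optimal tree at $b$ by selecting a maximal projected vector for each observation. We consider three ways of settling ties.

- The *lexicographic rule* takes the lexicographically largest tied vector. With it, the algorithm generates exactly $|\mathcal Q|$ trees [Littman, 1994, Sections 6.5 and 7.5].
- The *list rule* takes the first tied subtree in $\mathcal V_{t-1}$. This is what remains when the lexicographic comparison is deleted from the pseudocode.
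- The *random rule* takes a tied subtree uniformly at random, independently for each observation and each call.

### 2.2 Choosing a witness

Let $\hat Q$ be the upper surface of the trees generated so far. A *witness* is a belief state at which $\hat Q<Q$. Two linear programs are used to find one.

The *region program* [Littman, 1994, Table 6] takes a generated tree $p$, an observation $o$, and a subtree $p'$. Let $p_{\rm new}$ be $p$ with its choice for $o$ replaced by $p'$. The program maximizes the advantage of $p_{\rm new}$ over $p$, among belief states satisfying $b\cdot\mathbf{value}(p)\ge\hat Q(b)$.

The *margin program* [Kaelbling *et al.*, 1998] takes a candidate tree $p_{\rm new}$ and maximizes $b\cdot\mathbf{value}(p_{\rm new})-\hat Q(b)$ over all belief states. We allow any candidate with first action $a$.

In either program, a positive optimum means that $p_{\rm new}$ lies above $\hat Q$ at the solution, which is therefore a witness.

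A *run* starts by calling `besttree` at $[1,0,\dots,0]$. Each later step picks any region or margin program with a positive optimum, takes any optimal solution, and calls `besttree` there. The run is *complete* when $\hat Q=Q$.

The programs may be picked in any way at all. Also, they depend on the other generated trees only through $\hat Q$. Deleting trees that have become redundant therefore does not affect our bounds.

The *1994 algorithm* [Littman, 1994, Tables 5–7] is a particular kind of complete run. It uses only region programs and visits the triples $(p,o,p')$ in an unspecified order. It stays with each triple until that triple's optimum is no longer positive.

## 3 Breaking ties by list order

We build a model in which every linear program makes the least possible progress. As in the simplex examples of Klee and Minty [Klee and Minty, 1972], geometric scaling controls which vertex is selected.

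### 3.1 The model

Let $n\ge2$ and $\eta=8^{-n}$. The states are an idle state $0$, listed first, faults $1,\dots,n$, and false alarms $1',\dots,n'$. States $i$ and $i'$ always produce observation $i$. State $0$ produces observation 1.

There are two actions, `ignore` and `attend`, with the same dynamics. States $0,1,\dots,n$ are absorbing. State $j'$ stays put with probability $1/2$, moves to each fault $i\ne j$ with probability $2^i\eta$, and otherwise moves to $0$.

The action `ignore` pays nothing. The action `attend` pays $2^{-i}$ in state $i$, pays $-2\eta$ in each false alarm, and pays nothing in state $0$. Both actions are needed in $\mathcal V_1$, and we list `ignore` first.

The projected vectors of `ignore` are zero. For observation $i$, the projected vector of `attend` has value

$$x_i(b)=2^{-i}b[i]+\eta\Big(\sum_{j\ne i}b[j']-b[i']\Big).\tag{2}$$

This is positive at corner $i$ of belief space and negative at corner $i'$, so the problem is reduced.

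We identify a tree with the set $F\subseteq[n]$ of observations after which it attends. Apart from the immediate reward and the factor $\gamma$, which are common to all trees, its value is $x(F)$.

Equation 2 gives $x_i+x_j\ge0$ whenever $i\neq j$. Hence at most one $x_i$ is negative, and either $[n]$ or some $[n]\setminus\{j\}$ is optimal. The first is the sole winner when $b$ is uniform on the faults. The second is the sole winner at corner $j'$. Thus $|\mathcal Q|=n+1$.

Writing $\zeta$ for the probability that $b$ places outside the faults, we also have

$$\big|x_i(b)-2^{-i}b[i]\big|\le\eta\zeta.\tag{3}$$

This is the only property of the $x_i$ that the next section uses.

### 3.2 Locating the witness

Covering programs often have fractional solutions with large support. Rapidly growing costs prevent this.

**Lemma 1** *(Covering): Let $\mathcal D$ be a family of nonempty subsets of $U\subseteq[n]$. The program*

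$$\text{minimize }\sum_{i\in U}2^iy_i\quad\text{subject to }y\ge0\text{ and }y(D)\ge1\text{ for all }D\in\mathcal D$$

*has a unique optimal solution. It is the indicator vector of a minimal set that meets every member of $\mathcal D$.*

**Proof:** We use induction on $|U|$, the empty case being trivial. Let $m=\max U$ and let $y$ be optimal.

If $\{m\}\in\mathcal D$, then $y_m=1$, since that much is required and more is useless. The other coordinates solve the program for the sets that omit $m$.

Otherwise, every set containing $m$ also contains a smaller element. Suppose $y_m>0$. Add $y_m$ to every smaller coordinate and then set $y_m$ to zero. This preserves feasibility and lowers the cost, because $\sum_{i<m}2^i<2^m$. So $y_m=0$, and the other coordinates solve the program for the sets $D\setminus\{m\}$.

In both cases, induction shows that $y$ is unique and has entries 0 and 1. Its support is minimal because the costs are positive. □

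Let $\mathcal F$ be the nonempty family of sets generated so far. Call a set *covered* if it is contained in a member of $\mathcal F$. A *minimal uncovered set* is an uncovered set whose proper subsets are all covered.

Up to the factor $\gamma$, the margin program for a candidate $U$ is

$$\text{maximize }\delta\quad\text{subject to }x(U)-x(F)\ge\delta\text{ for all }F\in\mathcal F.\tag{4}$$

Now consider the region program that changes a generated tree $U\setminus\{i\}$ into $U$. Its objective is $x_i$, and its constraints are $x(U)-x_i\ge x(F)$. It is therefore Program 4 with the extra constraint $\delta=x_i$.

**Lemma 2** *(Least progress): Suppose Inequality 3 holds and $U$ is uncovered. Then either version of Program 4 has a positive optimum and a unique optimal belief state. The support of that belief state is a minimal uncovered subset of $U$.*

**Proof:** Let $\mathcal D$ consist of the sets $U\setminus F$ for $F\in\mathcal F$, together with $\{i\}$ in the region version. All of these are nonempty. Let $H$ be the set given by Lemma 1, and let $c=\sum_{l\in H}2^l$.

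Take a feasible pair $(b,\delta)$ with $\delta>0$, and put $y_l=2^{-l}b[l]$. The sets $U\setminus F$ and $F\setminus U$ have at most $n$ elements between them, so Inequality 3 gives

$$\delta\le x(U\setminus F)-x(F\setminus U)\le y(U\setminus F)+n\eta\zeta.$$

In the region version we also have $\delta=x_i\le y_i+\eta\zeta$.

Thus the vector $\tilde y_l=y_l+n\eta\zeta$, for $l\in U$, satisfies $\tilde y(D)\ge\delta$ for all $D\in\mathcal D$. By Lemma 1,

$$\delta c\le\sum_{l\in U}2^l\tilde y_l\le\sum_{l\in U}b[l]+n2^{n+1}\eta\zeta\le\sum_{l\in U}b[l]+\zeta/2\le1.$$

Equality throughout forces $b$ to be supported on $U$, so that $\zeta=0$. It also forces $y/\delta$ to be the indicator of $H$. In other words,

$$b[l]=2^l/c\ \text{ for }l\in H,\qquad b[s]=0\ \text{ for all other states}.\tag{5}$$

This belief state is feasible with $\delta=1/c$. Indeed, $x(U)-x(F)=|H\setminus F|/c\ge1/c$, and $x_i=1/c$ in the region version. So it is the unique optimum.

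The set $H$ is uncovered because it meets every $U\setminus F$. Now take any $l\in H$. By minimality, $H\setminus\{l\}$ misses a member of $\mathcal D$. If it misses $U\setminus F$, it lies inside $F$. If it misses $\{i\}$, it lies inside the generated set $U\setminus\{i\}$. Either way, it is covered. □

### 3.3 Counting the trees

**Theorem 1** *(List rule): For each $n\ge2$, the model of Section 3.1 has $2n+1$ states, two actions, $n$ observations, and numbers of $O(n)$ bits. It gives a reduced problem with $|\mathcal V_1|=2$ and $|\mathcal Q|=n+1$. Under the list rule, every complete run generates all $2^n$ policy trees.*

**Proof:** At corner $0$ every $x_i$ is zero, so the first tree is the empty set. We show that $\mathcal F$ remains closed under taking subsets.

Suppose it is closed, and consider a program with a positive optimum. Its candidate $U$ rises above $\hat Q$, so $U\notin\mathcal F$. By closure, $U$ is uncovered. In particular, a region program with a positive optimum must add an element to a generated set.

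Lemma 2 now applies. At the optimal belief state, $x_l>0$ for $l$ in a minimal uncovered set $H$, and $x_l=0$ for all other $l$. The list rule chooses `ignore` at every tie, so `besttree` returns $H$. All proper subsets of $H$ are already in $\mathcal F$, and closure is preserved.

A complete run must generate $[n]$, since that tree is the sole winner somewhere. By closure, it generates every subset of $[n]$. □

Equation 5 shows that the schedule cannot even affect which witnesses are visited, only their order. Table 1 lists them for $n=3$. After the first call, every tie concerns an observation of probability zero.

| tree generated | $(b[1],b[2],b[3])$ |
|---|---|
| $\{1\}$ | $(1,0,0)$ |
| $\{2\}$ | $(0,1,0)$ |
| $\{3\}$ | $(0,0,1)$ |
| $\{1,2\}$ | $(1/3,\,2/3,\,0)$ |
| $\{1,3\}$ | $(1/5,\,0,\,4/5)$ |
| $\{2,3\}$ | $(0,\,1/3,\,2/3)$ |
| $\{1,2,3\}$ | $(1/7,\,2/7,\,4/7)$ |

Table 1: The witnesses visited by every complete run when $n=3$.

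Fixing a different list order for each observation in advance does not help. For each $i$ at which `attend` is preferred, negate its rewards in states $i$ and $i'$. The advantage of the non-preferred choice is then $x_i$ again. The proof applies with $F$ read as the set of non-preferred choices.

## 4 Breaking ties at random

The previous example exploits a predictable rule. This section shows that the random rule can also fail, even in a model where the state never changes and the observations are pure noise.

We need a device for keeping similar actions in $\mathcal V_1$. Add two states, *left* and *right*. Give each action $u$ a distinct *tag* $q_u\in[0,1]$, with the tags evenly spaced, and losses $q_u^2$ and $(1-q_u)^2$ in these states. At the mixture $(1-q,q)$ of the two states, its expected loss is

$$(q_u-q)^2+q(1-q).\tag{6}$$

So $u$ has strictly the smallest loss when $q=q_u$.

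### 4.1 The model

Let $n\ge3$, $w_i=(4n^2)^i$, and $\eta=(4n^2)^{-n-2}$. The states are $0$, listed first, a *prize* state, *hazards* $1,\dots,n$, left, and right. Every state is absorbing. There are $k=500n^5$ observations, all equally likely in every state.

The action `wait` pays nothing. The other $3n^2$ actions are called *plans*, and each plan $u$ has an exposure vector $L_u\in\{0,1,2\}^n$. For each ordered pair $(i,j)\in[n]^2$, there is a plan whose exposure is the sum of the $i$th and $j$th unit vectors. The remaining $2n^2$ plans have exposure zero.

Plan $u$ pays $-1$ in state $0$, pays $1$ in the prize state, and pays $-L_u[i]/w_i$ in hazard $i$. In left and right, it incurs $\eta$ times the losses described above.

Put

$$h=b[\text{prize}]-b[0],\qquad y_i=b[i]/w_i,\qquad \zeta=b[\text{left}]+b[\text{right}].$$

The expected reward of plan $u$ is then

$$h-L_u\cdot y-\epsilon_u(b),\qquad\text{where }0\le\epsilon_u(b)\le\eta\zeta.\tag{7}$$

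The action `wait` is the sole winner at corner $0$. By Expression 6, each plan is the sole winner at a belief state with half its mass on the prize and the rest on left and right. Thus $|\mathcal V_1|=3n^2+1$.

The projected vectors are just the reward vectors divided by $k$. So the problem is reduced, and $\mathcal Q$ consists of the $3n^2+1$ trees that make the same choice after every observation.

### 4.2 A binary counter

The first tree, $p_0$, always waits. The first triple with a positive optimum therefore has the form $(p_0,o,u^*)$ for some plan $u^*$. Up to a positive factor, its program maximizes the reward of $u^*$. Each generated tree imposes the constraint that the average reward of its choices is at most zero.

While the algorithm stays with this triple, it acts as a cutting-plane method [Kelley, 1960]. We show that it counts in binary.

Let $J$ be the set of hazards to which $u^*$ has no exposure, so $|J|\ge n-2$. Order the subsets of $J$ as binary numbers: $F'<F$ if the largest element on which they differ belongs to $F$.

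Define $f(s)=2s/(s^2+2n^2)$. Call a tree *typical for $F$* if it uses only plans and its average exposure vector $\ell_F$ satisfies

$$\ell_F[i]=0\ \text{ for }i\in F,\qquad \big|\ell_F[i]-f(n-|F|)\big|\le\frac1{9n^2}\ \text{ for }i\in[n]\setminus F.$$

For $1\le s<n$,

$$f(s+1)-f(s)=\frac{2\,(2n^2-s(s+1))}{(s^2+2n^2)((s+1)^2+2n^2)}\ge\frac2{9n^2}.$$

Also, $f(1)\ge2/(3n^2)$ and $f(n)=2/(3n)$. Typical trees therefore satisfy

$$\frac1{2n^2}\le\ell_F[i]\le1\quad\text{for }i\notin F,\tag{8}$$

$$\ell_{F'}[i]\ge\ell_F[i]\quad\text{for }F'\subsetneq F\text{ and }i\notin F.\tag{9}$$

Inequality 9 is the reason for using pairs of hazards. It lets the counter reset its low bits after a carry, despite the random fluctuations.

**Lemma 3** *(Counter): Let $F\subseteq J$, and suppose we have a typical tree for each $F'<F$. The program*

$$\text{minimize }\sum_{i\in J}w_iy_i\quad\text{subject to }\ell_{F'}\cdot y\ge1\text{ for all }F'<F,$$

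*over nonnegative vectors supported on $J$, has a unique optimal solution $y^*$. Its support is $F$.*

**Proof:** For $m\in F$, let

$$F^m=\{i\in F:i>m\}\cup\{i\in J:i<m\},$$

and note that $F^m<F$. Set $y^*_m=1/\ell_{F^m}[m]$ for $m\in F$, and $y^*_m=0$ otherwise.

Given $F'<F$, let $m$ be the largest element on which they differ. Then $m\in F$ and $F'\subseteq F^m$. Inequality 9 gives $\ell_{F'}[m]\,y^*_m\ge1$. So $y^*$ is feasible.

Suppose $y\neq y^*$ is optimal, and let $m$ be the largest coordinate in which they differ.

If $y_m<y^*_m$, then $m\in F$. In the constraint for $F^m$, each coordinate other than $m$ has either a zero coefficient or a zero value. Its left side is thus $\ell_{F^m}[m]\,y_m<1$, a contradiction.

So $y_m=y^*_m+d$ with $d>0$. Lower $y_m$ by $d$, and raise every smaller coordinate in $J$ by $2n^2d$. We check that the constraint for each $F'$ still holds.

- If $F'$ omits an element of $J$ smaller than $m$, Inequality 8 shows that its left side loses at most $d$ and gains at least $d$.
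- Otherwise, it involves only coordinates $m$ and above, where the new vector agrees with $y^*$.

The new vector is cheaper because $2n^2\sum_{i<m}w_i<w_m$. This is again a contradiction. □

**Theorem 2** *(Random rule): For each $n\ge3$, the model of Section 4.1 has $n+4$ states, $3n^2+1$ actions, $500n^5$ observations, and numbers of $O(n\log n)$ bits. It gives a reduced problem with $|\mathcal V_1|=|\mathcal Q|=3n^2+1$. Under the random rule and any order of triples, the 1994 algorithm generates more than $2^{n-2}$ trees with probability at least $1-2^{-n}$.*

**Proof:** Fix $F\subseteq J$. Suppose the algorithm is still on the triple $(p_0,o,u^*)$, and that it has generated just $p_0$ and one typical tree for each $F'<F$. This holds initially with $F=\emptyset$. Let $y^*$ be the solution in Lemma 3, and let $c$ be its cost.

Take a feasible $b$ at which $u^*$ has reward $\delta>0$. Equation 7 gives

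$$\delta\le h-L_{u^*}\cdot y,\qquad h\le\ell_{F'}\cdot y+\eta\zeta\quad\text{for all }F'<F.$$

For $i\notin J$, we have $\ell_{F'}[i]\le1\le L_{u^*}[i]$. Therefore

$$\delta\le\sum_{i\in J}\ell_{F'}[i]\,y_i+\eta\zeta.$$

Each $F'<F$ omits an element of $J$. By Inequality 8, the vector $\tilde y_i=y_i+2n^2\eta\zeta$, for $i\in J$, thus satisfies $\ell_{F'}\cdot\tilde y\ge\delta$. Our choice of $\eta$ ensures that $2n^2\eta\sum_iw_i\le1/2$, so

$$\delta c\le\sum_{i\in J}w_i\tilde y_i\le\sum_{i\in J}b[i]+\zeta/2.$$

Adding $\delta\le b[\text{prize}]$ gives $\delta(1+c)\le1$.

Equality forces $b$ to be supported on the prize and $J$, with $b[\text{prize}]=\delta$ and $y=\delta y^*$. That belief state is feasible and attains $\delta=1/(1+c)>0$. It is therefore the next witness, and the algorithm remains on the same triple.

At this witness, the best choices are exactly the plans with no exposure to $F$. With $s=n-|F|$, there are $s^2+2n^2$ of them. Their total exposure to any hazard $i\notin F$ is $2s$. Hence $\ell_F[i]$ is an average of $k$ independent variables in $[0,2]$ with mean $f(s)$.

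By Hoeffding's inequality [Hoeffding, 1963], such an average differs from its mean by more than $\tau$ with probability at most $2e^{-k\tau^2/2}$. Take $\tau=1/(9n^2)$ and sum over the hazards. The new tree fails to be typical for $F$ with probability at most $2ne^{-3n}$.

The probability of a failure at any $F\subseteq J$ is thus at most $2^n\cdot2ne^{-3n}\le2^{-n}$. If there is no failure, the algorithm generates $2^{|J|}\ge2^{n-2}$ trees after $p_0$. □

### 4.3 Other schedules

One might try to escape Theorem 2 by changing triples more often. On problems that are not reduced, no schedule restores a polynomial bound.

**Theorem 3** *(Random rule, any schedule): For each $n\ge2$, there is a POMDP with $n+3$ states, $4n^2$ actions, $n$ observations, and numbers of $O(n)$ bits, for which $|\mathcal V_1|=4n^2$ and $|\mathcal Q|=1$. Under the random rule and any schedule, the expected number of trees in a complete run is at least*

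$$\frac12\binom n{\lfloor\log_2n\rfloor}=n^{\Omega(\log n)}.$$

**Proof:** Use the absorbing states $0,1,\dots,n$ of Section 3.1, with the same observations. Add left and right, both of which move to $0$. There are $N=4n^2$ actions with these dynamics. One is `attend`, which pays $2^{-i}$ in fault $i$. All other rewards in the absorbing states are zero. In left and right, each action has its own tag, so $|\mathcal V_1|=N$.

Left and right are never entered. The projected vectors of `attend` therefore have values $x_i=2^{-i}b[i]$, and all other projected vectors are zero. As before, describe a tree by the set of observations after which it attends. The tree $[n]$ is optimal everywhere, and a complete run must generate it.

Since every $x_i$ is nonnegative, a covered candidate never rises above $\hat Q$. By Lemma 2, each witness is supported on a minimal uncovered set $H$.

The tree generated there is $H\cup\Lambda_H$, where $\Lambda_H$ contains each element outside $H$ independently with probability $1/N$. We regard the first call as having $H=\emptyset$. No $H$ occurs twice, so we may draw all the sets $\Lambda_H$ in advance.

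Let $z=\lfloor\log_2n\rfloor$, and fix a set $G$ of size $n-z$. Consider the first generated set $H\cup\Lambda_H$ that contains $G$. The set $H$ cannot properly contain $G$, or $G$ would already have been covered. So either $H=G$, or $G\setminus H$ is a nonempty subset of $\Lambda_H$.

The probability that the latter holds for any $H$ at all is at most

$$2^z\sum_{r\ge1}\binom{n-z}{r}N^{-r}\le n\,(e^{n/N}-1)\le\frac{2n^2}{N}=\frac12.$$

Thus, with probability at least $1/2$, some witness has support exactly $G$. Summing over $G$ proves the theorem. □

## 5 Odds and ends

This section shows that Theorem 1 is nearly tight and applies its proof to two related methods.

### 5.1 An upper bound

**Theorem 4** *(Any rule): On a reduced problem, a run with any tie-breaking rule generates at most $2^{|\mathcal Q|}-1$ trees.*

**Proof:** Let $Z(b)$ be the nonempty set of trees in $\mathcal Q$ that are optimal at $b$. We claim that a projected vector $v$ of $o$ is maximal at $b$ if and only if some tree in $Z(b)$ uses it for $o$.

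The "if" direction follows from Equation 1. Conversely, suppose $v$ is maximal at $b$, and let $b'$ be a belief state where it is the sole maximum. Then it is the sole maximum on the whole segment from $b'$ to $b$, except possibly at $b$. Since $\mathcal Q$ is finite, one of its trees is optimal at a sequence of such points converging to $b$. That tree uses $v$, and by continuity it belongs to $Z(b)$.

So $Z(b)$ determines all the optimal trees at $b$. Once `besttree` has been called at $b$, no belief state with the same set $Z$ can be a witness. Each call therefore uses a different nonempty subset of $\mathcal Q$. □

Theorem 1 attains $2^{|\mathcal Q|-1}$. On reduced problems, then, the list rule with the best schedule comes within a factor of two of the worst that any rule and schedule can do.

### 5.2 Starting from every corner

In Section 3.1, calling `besttree` at the false-alarm corners would reveal most of $\mathcal Q$. A small change removes this shortcut.

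**Theorem 5** *(All corners): For each $n\ge3$, there is a reduced problem with the dimensions of Theorem 1 and $|\mathcal Q|\le2n$ that has the following property. If the list rule is used and the run is initialized at every corner of belief space, it needs $2^{n-1}$ further trees to become complete.*

**Proof:** Let $A=[n-1]$. Redirect to state $0$ the transitions from $j'$ to $n$ and from $n'$ to $j$, for all $j\in A$. The problem is still reduced, and Inequality 3 still holds. At most one $x_j$ with $j\in A$ is negative, so $|\mathcal Q|\le2n$.

The corners produce the empty set, the singletons, and the sets $A\setminus\{j\}$. The covered sets are therefore $\{n\}$ and the proper subsets of $A$. This leaves $2^{n-1}$ sets uncovered.

No covered set rises above $\hat Q$. To see this for $U\subsetneq A$, fix $b$ and choose $j\in A\setminus U$ with the smallest $x_j$. The other elements of $A\setminus U$ have nonnegative values, so $x(U)\le x(A\setminus\{j\})$.

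As long as no covered set rises above $\hat Q$, Lemma 2 shows that each step generates a minimal uncovered set. That set is the only one newly covered, so the property persists. The run cannot finish until $[n]$, and hence every set, is covered. □

A belief state that maximizes $Q-\hat Q$ solves the margin program for a tree that is optimal there. Theorem 5 therefore also covers the largest-error rule of the linear support algorithm [Cheng, 1988], when it is used with the list rule.

### 5.3 Incremental pruning

Incremental pruning [Cassandra *et al.*, 1997] adds one observation at a time. After each addition, it filters the list of partial trees using Lark's method [White, 1991]. The filter takes a candidate and solves its margin program against the winners found so far. If the optimum is not positive, it discards the candidate. Otherwise, it moves the best remaining tree at the solution to the winners.

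**Theorem 6** *(Incremental pruning): Suppose each filter is initialized only at $[1,0,\dots,0]$, resolves ties in favor of the first tree in its list, and returns its winners in the order found. Suppose the lists are formed by nested loops, with* `ignore` *before* `attend`*. On the model of Section 3.1, incremental pruning returns all $2^n$ trees.*

**Proof:** We show by induction that the filter for observation $i$ returns all subsets of $[i]$, each before its proper supersets. Either nesting of the loops passes this ordering from one filter's output to the next filter's input.

The first winner is the empty set. While the winners are closed under subsets, every remaining candidate is uncovered. By Lemma 2, it is not discarded, and its program returns a belief state supported on a minimal uncovered set $H\subseteq[i]$. The best trees there are the supersets of $H$, and the first of them is $H$. This preserves both closure and the ordering. □

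### 5.4 Limits of the examples

Our examples use rewards of exponentially different sizes. They do not give these bounds for an implementation that ignores improvements below a fixed tolerance. They also do not show that the lexicographic rule is the only repair. For instance, moving each witness slightly to a point without ties falls outside our definition of a run.

Theorem 6 does not cover filters initialized at every corner, as in [Cassandra *et al.*, 1997]. Finally, we do not know whether random ties, advance pruning, and a suitable schedule together give a polynomial bound.

## 6 Contributions

This paper showed that the polynomial bound for the witness algorithm does not extend to the two simplest alternatives to lexicographic tie breaking.

With list order, a reduced problem whose Q-function has $n+1$ trees forces every run to enumerate all $2^n$ trees. This is within a factor of two of the largest count possible on such a problem. With random ties, the 1994 algorithm can take exponential time with overwhelming probability. Without advance pruning, no schedule makes its expected time polynomial.

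Both main constructions have the same source of difficulty. The linear programs return witnesses on the boundary of belief space, where many choices are tied. Those choices do not affect the value at the witness, but they determine how much of the rest of belief space the new tree accounts for.
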